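# Preference-based racing: a short proof with the optimal constant

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the correctness and sample complexity guarantee for the preference-based racing algorithm of Busa-Fekete, Szörényi, Weng, Cheng and Hüllermeier. It consists of a one-sided tail bound, one union bound and a counting argument. The guarantee is false as published, so we prove it after two corrections: the constant 1/4 in the sample size becomes 2, and two counters are interchanged in the pruning rule. Neither defect can be left in place. No algorithm attains the constant 1/4, the published pruning rule fails with every constant, and 2 is the smallest valid constant for the corrected algorithm.

**Keywords** Preference learning · Racing algorithms · Copeland ranking · Sample complexity

## 1 Introduction

Preference-based racing (PBR) selects the best $\kappa$ of $K$ random options when samples can be compared but have no numerical value. Busa-Fekete et al. (2014) use it as the selection step of an evolutionary policy search. Their main result, Theorem 7, asserts that with probability at least $1-\delta$ the selection is correct and takes at most $\sum_i n_i(1/4)$ samples, provided no summand exceeds the horizon $n_{\max}$. Here

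$$
n_i(a)=\left\lceil \frac{aL}{\min_{j\ne i}\Delta_{i,j}^2}\right\rceil,
\qquad L=\ln\frac{2K^2n_{\max}}{\delta}, \tag{1}
$$

and $\Delta_{i,j}\neq0$ is the advantage of option $i$ over option $j$.

The published proof imports Hoeffding's inequality for two-sample U-statistics. It applies one union bound for correctness, and then a further probability estimate and union bound for the sample size. It does not treat the comparisons that PBR abandons while they are still undecided.

In this paper, we derive both conclusions from a single one-sided event. We prove the required tail bound directly in a few lines, and one chain of inequalities handles the abandoned comparisons. No lemma of the source and no external concentration theorem is used.

We do not prove the literal published statement, because it is false. We prove it with $n_i(2)$ in place of $n_i(1/4)$, after repairing an apparent misprint in the pseudocode, and we show that no constant below 2 is valid. The result keeps the original generality: arbitrary distributions, incomparable samples, preferential cycles and tied scores are all allowed.

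Section 2 fixes the setting. The entire proof is in Sect. 3, and Sect. 4 serves only to justify the corrections. Earlier work is discussed in Sect. 5, and we conclude in Sect. 6.

## 2 Preference-based racing

### 2.1 The decision model

Let $K\ge2$, $1\le\kappa\le K$ and $0<\delta<1$. The *options* $X_1,\dots,X_K$ are independent random variables with values in a set carrying a measurable strict partial order $\succ$. Put $h(x,y)=1$ if $x\succ y$, $h(x,y)=0$ if $y\succ x$, and $h(x,y)=1/2$ otherwise. For $i\neq j$, let

$$
s_{i,j}=\mathbb E\,h(X_i,X_j),\qquad \Delta_{i,j}=s_{i,j}-1/2=-\Delta_{j,i}.
$$

As in the source, we assume throughout that $\Delta_{i,j}\ne0$. Option $i$ *beats* $j$ if $\Delta_{i,j}>0$, and its *Copeland score* $d_i$ is the number of options it beats.

A set $B$ of $\kappa$ options is a *top-$\kappa$ set* if $d_i\ge d_j$ for all $i\in B$ and $j\notin B$. These sets are exactly the maximizers of $\sum_{i\in B}d_i$, which is objective (6) of the source.

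### 2.2 The algorithm

We regard independent samples $x_i^{(1)},\dots,x_i^{(n_{\max})}$ of each $X_i$ as drawn in advance and revealed on request. The quantities

$$
\widehat s_{i,j}^{\,(n)}=\frac1{n^2}\sum_{k=1}^n\sum_{l=1}^n h\big(x_i^{(k)},x_j^{(l)}\big),
\qquad c_n=\sqrt{\frac{L}{2n}}
$$

are then defined for all $1\le n\le n_{\max}$, whatever the algorithm does.

**Algorithm 1** PBR$(X_1,\dots,X_K,\kappa,n_{\max},\delta)$

1. Set $A=\{(i,j): i\ne j\}$.
2. For $n=1,\dots,n_{\max}$, as long as $A\neq\emptyset$, perform lines 3–8.
3. Reveal $x_i^{(n)}$ for each $i$ that occurs in a pair of $A$.
4. For $(i,j)\in A$, set $\ell_{i,j}=\widehat s_{i,j}^{\,(n)}-c_n$ and $u_{i,j}=\widehat s_{i,j}^{\,(n)}+c_n$.
5. For all $i$, set $z_i=\#\{j\neq i:\ell_{i,j}>1/2\}$ and $o_i=\#\{j\neq i:u_{i,j}<1/2\}$.
6. Select $C=\{i:\#\{k:K-o_k<z_i\}>K-\kappa\}$.
7. Discard $D=\{i:\#\{k:K-z_k<o_i\}>\kappa\}$.
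8. Delete $(i,j)$ from $A$ if $1/2\notin[\ell_{i,j},u_{i,j}]$ or if both $i$ and $j$ lie in $C\cup D$.
9. Return a set $B$ of $\kappa$ options with the largest $z_i$, breaking ties arbitrarily.

This is Algorithm 2 of the source with two changes. First, rounds are counted from 1, so that $n$ is the sample size, as it is in the source's analysis. Second, the letters $z$ and $o$ are interchanged in lines 6 and 7. As published, those lines select options with many losses and discard options with many wins (see Sect. 4.3).

Call a pair *decided* once its interval excludes $1/2$. A decided pair is never updated, so the counters $z_i,o_i$ and the sets $C,D$ can only grow. Since $\ell_{j,i}=1-u_{i,j}$, the pairs $(i,j)$ and $(j,i)$ leave $A$ together. Since $A$ only shrinks, line 4 uses revealed samples only.

## 3 Analysis of the PBR algorithm

Section 3.1 proves the tail bound, and Sect. 3.2 deduces the theorem.

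### 3.1 Concentration of the estimate

The following inequality and the use of convexity in its proof are due to Hoeffding (1963).

**Lemma 1** *For $i\neq j$, $1\le n\le n_{\max}$ and $c>0$,*

$$\mathbf P\big(\widehat s_{i,j}^{\,(n)}\le s_{i,j}-c\big)\le e^{-2nc^2}.$$

*Proof* Let $g=1-2h$ and $\mu=\mathbb E\,g(X_i,X_j)=1-2s_{i,j}$. Since $g\in\{-1,0,1\}$, we have $e^{tg}\le\cosh t+g\sinh t$, and so

$$0<\mathbb E\,e^{tg}\le f(t):=\cosh t+\mu\sinh t .$$

From $f''=f$ we get $(\ln f)''=1-(f'/f)^2\le1$. As $f(0)=1$ and $f'(0)=\mu$, it follows that $\ln f(t)\le\mu t+t^2/2$. Hence $\mathbb E\,e^{t(g-\mu)}\le e^{t^2/2}$.

For $r=1,\dots,n$, with superscripts read modulo $n$, put

$$G_r=\sum_{k=1}^n\Big(g\big(x_i^{(k)},x_j^{(k+r)}\big)-\mu\Big).$$

The $n$ terms of $G_r$ share no sample, so they are independent. Each of the $n^2$ comparisons occurs in exactly one $G_r$, so the average of the $G_r$ is $G=2n\big(s_{i,j}-\widehat s_{i,j}^{\,(n)}\big)$. By convexity,

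$$\mathbb E\,e^{tG}\le\frac1n\sum_{r=1}^n\mathbb E\,e^{tG_r}\le e^{nt^2/2}.$$

Markov's inequality with $t=2c$ gives $\mathbf P(G\ge2nc)\le e^{2nc^2-4nc^2}$. □

### 3.2 Correctness and sample complexity

**Theorem 2** *Let $n_i=n_i(2)$ be given by (1), and suppose that $n_i\le n_{\max}$ for all $i$. With probability at least $1-\delta/4$, PBR returns a top-$\kappa$ set and samples each option $i$ at most $n_i$ times. In particular, with probability at least $1-\delta$ it is correct and takes at most $\sum_i n_i$ samples.*

*Proof* By Lemma 1 and the union bound, the event

$$
\widehat s_{i,j}^{\,(n)}>s_{i,j}-c_n\quad\text{whenever $i$ beats $j$ and $1\le n\le n_{\max}$} \tag{2}
$$

fails with probability at most $\binom K2n_{\max}e^{-L}<\delta/4$. Assume (2) from now on.

*Sample size.* If $i$ beats $j$, an interval computed for $(i,j)$ in round $n$ satisfies

$$
\ell_{i,j}>1/2+\Delta_{i,j}-2c_n\qquad\text{and}\qquad u_{i,j}>1/2. \tag{3}
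$$

We have $2c_n\le\Delta_{i,j}$ once $n\ge 2L/\Delta_{i,j}^2$. So the pair leaves $A$ no later than round $\lceil2L/\Delta_{i,j}^2\rceil\le\min(n_i,n_j)$. Thus each option $i$ is sampled at most $n_i$ times, and the race ends with $A=\emptyset$.

*Correctness.* By the second inequality in (3), no pair is decided wrongly. The final counters therefore satisfy

$$z_k\le d_k<K-o_k\qquad\text{for all }k.$$

Suppose that $i\in B$, $j\notin B$ and $d_i<d_j$. Then

$$z_j\le z_i\le d_i<d_j .$$

So some pair containing $j$ left $A$ undecided. Hence $j\in C\cup D$ at that time, and also at the end.

- If $j\in C$, more than $K-\kappa$ options $k$ have $z_k<K-o_k<z_j$. This forces $j\in B$.
- If $j\in D$, more than $\kappa$ options $k$ have $z_k>K-o_j>d_j>z_i$. This forces $i\notin B$.

Both cases are contradictions. □

The *Smith set* $\mathcal C^*$ is the smallest non-empty set of options whose members beat all non-members. Corollary 9 of the source carries over, by the standard count used there (Laslier 1997).

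**Corollary 3** *Under the conditions of Theorem 2, the following holds with probability at least $1-\delta/4$: $\mathcal C^*\subseteq B$ if $|\mathcal C^*|\le\kappa$, and $B\subseteq\mathcal C^*$ otherwise.*

*Proof* Members of $\mathcal C^*$ have score at least $K-|\mathcal C^*|$, and non-members have score at most $K-|\mathcal C^*|-1$. So a top-$\kappa$ set cannot contain a non-member while omitting a member. □

## 4 Necessity of the corrections

This section shows that the differences between Theorem 2 and the published statement are not losses caused by our proof.

**Definition 4** An algorithm *attains the constant* $a>0$ if, for all options and parameters with $\max_i n_i(a)\le n_{\max}$, it returns a top-$\kappa$ set within $\sum_i n_i(a)$ samples with probability at least $1-\delta$.

All examples below are real-valued, with the usual order and $\kappa=1$.

### 4.1 The published constant

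The first result does not depend on how the pseudocode is read.

**Proposition 5** *No algorithm, even an adaptive and randomized one, attains the constant $1/4$.*

*Proof* Let $K=2$. In the first instance, $X_1$ takes the values $-1,0,1$ with probabilities $4/19,\,6/19,\,9/19$, and $X_2$ has the law of $-X_1$. In the second instance the two laws are exchanged. The best options differ, and in both instances

$$|\Delta_{1,2}|=\frac12\cdot\frac{189-64}{361}=\frac{125}{722}>\frac16 .$$

For a large integer $m$, take $n_{\max}=9m$ and $\delta=72me^{-m}$. Then $L=m$ and $n_i(1/4)\le9m=n_{\max}$. Say that a run *fails* unless it returns the best option within $M=18m$ samples.

Let $V_1,V_2,\dots$ be independent copies of $X_1$. Answer the algorithm's $t$-th request by $V_t$ if it asks for option 1, and by $-V_t$ otherwise. This simulates either instance exactly. For fixed internal randomness and fixed $V_1,\dots,V_M$, the run fails in at least one of the two instances.

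Consider the sequences of length $M$ in which each of $-1,0,1$ occurs $M/3$ times. Since $4\cdot6\cdot9=6^3$, each has probability $(6/19)^M$ in both instances. Their number is the largest of at most $(M+1)^2$ trinomial coefficients with sum $3^M$, so it is at least $3^M/(M+1)^2$. The two failure probabilities therefore sum to at least

$$\frac{(18/19)^M}{(M+1)^2}=\frac{\rho^{-m}}{(18m+1)^2},\qquad \rho=\Big(1+\frac1{18}\Big)^{18}<e .$$

For large $m$ this exceeds $2\delta$. □

In this example PBR never takes more than $2n_{\max}=M$ samples. So even the correctness claim alone is false under the published condition on $n_{\max}$.

### 4.2 The optimal constant

**Proposition 6** *Algorithm 1 attains no constant $a<2$.*

*Proof* Choose a rational $\Delta\in(0,1/2)$ with $b:=2-8\Delta^2>a$, and put $p=1/2+\Delta$ and $q=1/2+\Delta/2$. Let $K=2$, let $X_1$ be Bernoulli with parameter $p$, and let $X_2\equiv1/2$. Then $\Delta_{1,2}=\Delta$, and $\widehat s_{1,2}^{\,(n)}$ is the mean of the first $n$ samples of $X_1$. The sets $C$ and $D$ stay empty, because $z_i+o_k\le 2=K$.

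For large $N$ with $qN$ an integer, take

$$n_{\max}=N+1,\qquad \delta=8n_{\max}e^{-N\Delta^2/a}.$$

Then $n_1(a)=n_2(a)=N$, and $c_n\ge\Delta/\sqrt{2a}>\Delta/2$ for $n\le N$.

Let $F$ be the event that $\widehat s_{1,2}^{\,(n)}\le q$ for all $n\le N$. On $F$, we have $\ell_{1,2}<1/2$ throughout the first $N$ rounds. So PBR either returns option 2 or takes more than $2N$ samples. It remains to show that $\mathbf P(F)>\delta$.

Every binary sequence $y_1,\dots,y_N$ with $qN$ ones has a rotation whose prefix means are all at most $q$: start just after an index $n$ that maximizes $\sum_{k\le n}(y_k-q)$. Hence

$$
\mathbf P(F)\ge\frac1N\binom N{qN}p^{qN}(1-p)^{N-qN}\ge\frac{e^{-N\varphi(q)}}{N(N+1)},
$$

where $\varphi(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. The second inequality holds because $qN$ is a mode of the binomial law with parameters $N$ and $q$, and so has mass at least $1/(N+1)$ under that law.

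Now $\varphi(p)=\varphi'(p)=0$, and $\varphi''(x)=\frac1{x(1-x)}\le\frac1{p(1-p)}$ on $[q,p]$. Taylor's formula gives

$$\varphi(q)\le\frac{(p-q)^2}{2p(1-p)}=\frac{\Delta^2}{b}<\frac{\Delta^2}{a}.$$

Thus $\mathbf P(F)>\delta$ for large $N$. □

*Remark 7* The constant cannot be lowered in the horizon condition alone either. Repeat the argument with $n_{\max}=N$. On $F$ the race ends with $z_1=0$, so the output is wrong if ties are broken in favor of option 2.

### 4.3 The published pruning rule

**Proposition 8** *With $z$ and $o$ placed as published in lines 6 and 7, PBR attains no constant at all.*

*Proof* Fix $a>0$. Take $K=5$, $\delta=1/4$ and $n_{\max}=m^3$, so that $L=\ln(200m^3)$. Let $X_3\equiv3$, $X_4\equiv2$ and $X_5\equiv1$. One of $X_1,X_2$ is constantly 4. The other equals 5 with probability $1/m$ and 4 otherwise, and it is the unique best option. This defines two instances. In both, $n_i(a)\le\lceil4am^2L\rceil\le n_{\max}$ for large $m$.

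No pair is decided before round $r=\lfloor2L\rfloor+1$, the first with $c_r<1/2$. In that round every pair other than $\{1,2\}$ is decided, giving $z_1,z_2\ge3$, $o_4=3$ and $o_5=4$. The published set

$$D=\{i:\#\{k:K-o_k<z_i\}>\kappa\}$$

then contains both 1 and 2, so the race stops.

With probability $(1-1/m)^r\geq 1-r/m$, the value 5 has not appeared, and the observations are then the same in both instances. The two error probabilities thus sum to at least $1-r/m$, which exceeds $2\delta$ for large $m$. □

When $\kappa=K/2$, interchanging $z$ and $o$ leaves $C\cup D$ unchanged. The misprint is therefore immaterial for the synthetic experiments of the source, where $K=10$ and $\kappa=5$.

## 5 Related work

Racing goes back to Maron and Moore (1994), and Heidrich-Meisner and Igel (2009) applied it to policy search. The closest work to ours is Busa-Fekete et al. (2014). The algorithm, the form of the bound and the use of simultaneous confidence intervals are theirs. We know of no other proof of their theorem and of no earlier correction.

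Busa-Fekete et al. (2013) analyze related races for three ranking procedures, and we make no claim about the proofs or constants of that paper. Xu et al. (2018) study regret under ordinal feedback, and Bengs et al. (2021) survey the area.

The tools we use are classical, and our simplification lies in needing fewer of them. Reasoning deterministically on one good event is standard for elimination algorithms (Even-Dar et al. 2002; Mnih et al. 2008). The usual proof of Lemma 1 averages over all $(n!)^2$ pairs of permutations and then invokes Hoeffding's lemma (Hoeffding 1963, §5b; see also Pitcan 2017). Our $n$ cyclic shifts are an instance of the known device of splitting a sum into parts with independent terms (Janson 2004). The computation with $f''=f$ is a compact form of Hoeffding's own second-derivative argument.

In Sect. 4, Propositions 5 and 8 follow Le Cam's two-point method. The estimates of binomial and trinomial coefficients come from the method of types (Cover and Thomas 2006), and the rotation argument is the cycle lemma (Dvoretzky and Motzkin 1947; Spitzer 1956).

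## 6 Conclusion and future work

The guarantee for PBR follows from one event: no winning probability above $1/2$ is ever underestimated by a full confidence radius. This event bounds the sample size and, through a comparison of counters, shows that the corrected pruning rule is safe. The resulting constant 2 is optimal for this algorithm. For arbitrary algorithms, our results exclude the constant $1/4$ and achieve 2. We leave open the best constant that a different algorithm can attain.
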